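# Ghost Trees: Optimal Precomputation for Approximate Unlearning under Client Disconnections

Claude

*Autonomous unpublished manuscript*

## Abstract

If retained clients disconnect before an unlearning request arrives, their contribution must be recovered from records made in advance. We determine how large these records must be when the goal is to approximate retraining and any fraction $\delta\le 1/2$ of the clients may be deleted. We introduce *ghost trees*, which schedule reweighted training runs using one random projection of the client gradients per run. Suppose that the gradients of any two clients differ by at most $G$. Then $M$ runs can be chosen so that, for every deletion set, the network average of one run obeys the counterfactual gradient recursion with root-mean-square residual $O\big(\delta G\sqrt{\log(1/\delta)/\log M}\big)$. This requires neither convexity nor smoothness, and the bound does not depend on the number of clients, the dimension or the horizon.

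For normalized strongly convex losses with $L_s$-Lipschitz $s$th derivative, we obtain the minimax error over all $B$-bit records. If a fraction $\rho$ of the clients disconnects, it is $\Theta(\min\{\rho,\varepsilon_B,\rho L_s\varepsilon_B^s\})$, where $\varepsilon_B=\delta\sqrt{\log(1/\delta)/\log B}$. This rate holds for $\delta\le1/4$, $L_s\ge1$, dimension $\Omega(\log B)$, and $B$ between a polynomial in the problem size and a small power of the number of deletion sets. The guarantees concern accuracy and are not certificates of statistical indistinguishability.

## 1 Introduction

An unlearning procedure is judged against the model that training would have produced without the deleted data (Bourtoule et al., 2021). In collaborative learning, this model depends on the private losses of all retained clients. History-based methods reduce the work asked of those clients, but still call on them after the request (Liu et al., 2021; Cao et al., 2023).

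Anonymous (2026) observed that this fails when a retained client has disconnected. Retraining is then impossible, and dropping the client erases a contribution that should be kept. They replace the client by a *ghost*, which extrapolates its gradients from the stored training trajectory. They also show that, for strongly convex losses, small reconstruction errors imply a small deviation from retraining. The size of the reconstruction error is an assumption in their analysis.

A ghost is reliable only near points that were visited while its client was connected. For a single deletion, the network could visit every relevant point by training once without each of the $N$ clients. However, requests accumulate and attackers form coalitions, and there are $\binom{N}{\delta N}$ ways to delete a fraction $\delta$ of the clients. The question is therefore: *how much must be recorded so that every large request can be answered after retained clients have left?*

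We show that the number of runs need not grow with the network. Each run trains with soft deletion weights. It then produces two successors, by tilting these weights up or down along a random projection of the client gradients. If a run is inaccurate for a request, one successor is closer to that request in cross-entropy, on average. Cross-entropy cannot decrease indefinitely, so a shallow tree contains an accurate run. The argument never compares the models of two runs, which is why it needs no stability of training. Our contributions are as follows.

- **Counterfactual runs without convexity or smoothness.** Deleting a fraction $\delta\le1/2$ of the clients perturbs the average gradient by $O(\delta G)$ when client gradients differ by at most $G$. Under this assumption alone, $(1/\delta)^{O(1/\epsilon^2)}$ runs reduce the perturbation to $\epsilon\delta G$ for all requests simultaneously (Theorem 1). The exponent is optimal even for quadratic losses, for $\delta\le1/4$ and sufficiently many clients (Proposition 4).
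- **Ghosts with proved reconstruction error.** For arbitrary losses, the selected run is an inexact run of the averaged counterfactual dynamics. For strongly convex losses, it is close to retraining, and it provides an anchor for Taylor ghosts of any order that the smoothness permits (Corollary 2 and Proposition 3).
- **The minimax rate.** For strongly convex losses and the parameter range of Theorem 5, we characterize the best error of any $B$-bit record, jointly in the deleted fraction, the disconnected fraction and the smoothness. With these quantities fixed, error $\epsilon$ costs $\exp(\Theta(\epsilon^{-2/s}))$ bits in that range. Thus no finite order of smoothness yields ghosts of size polynomial in $1/\epsilon$.

## 2 Related Work

**Unlearning and Learning under Disconnections.** FedEraser (Liu et al., 2021), FedRecover (Cao et al., 2023) and the ghosts of Anonymous (2026) work from one stored trajectory. Kuruzov & Murzina (2026) let a departing node leave a quadratic surrogate at one anchor. They bound the resulting bias for smooth strongly convex optimization, and show optimality among first-order memories up to a condition-number factor. Our first-order ghost has the same form. The additional problem here is to place anchors before the objective is known.

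**Predicting Deletions from Stored Information.** Newton updates (Sekhari et al., 2021) and higher-order jackknife expansions (Giordano et al., 2019) extrapolate from one model. At a fixed order, their error bounds are fixed powers of $\delta$. Gunn (2026) obtains vanishing prediction error with polynomial overhead for general learning algorithms, under a stability assumption on their expansion in the data weights. Theorem 1 makes no such assumption and controls a residual. Theorem 5 shows that finitely many derivatives cannot give a polynomial guarantee, even under strong convexity.

Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds for reproducing the output of retraining, exactly or in distribution. We use their strategy of recovering a secret from deletion requests, and apply it to the weaker goal of approximation.

**Lists and Multiplicative Weights.** Heterogeneity limits the accuracy of any single model trained among unidentified attackers (Karimireddy et al., 2022). Charikar et al. (2017) use lists of models to learn from untrusted data. For *fixed* vectors, Maurey's method gives dimension-free covers of their averages (Pisier, 1981). In our setting the vectors are gradients of the trained model, so they change arbitrarily with the weights.

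Our potential argument follows the multiplicative-weights constructions of Trevisan et al. (2009) and Hardt & Rothblum (2010), which Ullman (2015) extended to convex minimization. Reducing vector means to scalar queries by random projection also has precedents, such as Feldman et al. (2017). We combine these ideas so that each correction costs one bit and all corrections can be enumerated in advance.

## 3 Decentralized Unlearning Setup

### 3.1 Decentralized Training

The clients $\mathcal V=\{1,\dots,N\}$ hold differentiable losses $f_i:\mathbb R^d\to\mathbb R$. For a probability vector $\mathbf p$, write $F_{\mathbf p}=\sum_ip_if_i$. Starting from a common model, weighted decentralized training iterates

$$\mathbf x_{i,t+1}=\sum_jw_{ij}\big(\mathbf x_{j,t}-\eta Np_j\,\mathbf g_{j,t}\big),\qquad t=0,\dots,T-1.\tag{1}$$

Here $[w_{ij}]$ is doubly stochastic, and $\mathbf g_{j,t}=\nabla f_{j,t}(\mathbf x_{j,t})$ is the gradient of a full or mini-batch loss. Uniform weights give ordinary training.

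More generally, a *run* is any procedure that takes $\mathbf p$ and returns an output, together with one *report* $\mathbf g_i$ per client. The reports lie in a common finite-dimensional Euclidean space. We use two kinds.

- *Model reports.* The output is a common model $\mathbf x$, and $\mathbf g_i=\nabla f_i(\mathbf x)$.
- *History reports.* The output is the trajectory (1), and $\mathbf g_i=T^{-1/2}(\mathbf g_{i,0},\dots,\mathbf g_{i,T-1})$.

### 3.2 Decentralized Unlearning

**Unlearning Objective.** Fix $1\le k\le N/2$, and put $\delta=k/N$ and $\Lambda=\ln(e/\delta)$. A *request* is a set $S\subset\mathcal V$ with $|S|\le k$. The retained set is $\mathcal R=\mathcal V\setminus S$, and $\mathbf p^S$ is the uniform distribution on $\mathcal R$. We write $F_S=F_{\mathbf p^S}$, and $\mathbf x_S$ for its minimizer when it is strongly convex. The *residual* of a run with weights $\mathbf p$ is

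$$\mathbf b(S)=\sum_i(p_i^S-p_i)\,\mathbf g_i.\tag{2}$$

With model reports, $\mathbf b(S)=\nabla F_S(\mathbf x)-\nabla F_{\mathbf p}(\mathbf x)$. With history reports, averaging (1) shows that the network average $\bar{\mathbf x}_t$ satisfies

$$\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\frac{\eta}{|\mathcal R|}\sum_{i\in\mathcal R}\mathbf g_{i,t}+\eta\,\mathbf b_t,\qquad \frac1T\sum_{t<T}\|\mathbf b_t\|^2=\|\mathbf b(S)\|^2,\tag{3}$$

where $\mathbf b_t=\sum_i(p_i^S-p_i)\mathbf g_{i,t}$. The average of counterfactual retraining on $\mathcal R$ obeys the same recursion, with its own gradients and with $\mathbf b_t=\mathbf 0$. The residual is thus the network-average analogue of the gradient-reconstruction error of Anonymous (2026).

**Unlearning under Client Disconnection.** Before the request is processed, a set $\mathcal Q\subset\mathcal R$ of at most $q$ clients disconnects. We write $\rho=q/N$ and assume $k+q<N$, so some client remains active. Records are made without knowledge of $S$ or $\mathcal Q$, and they remain accessible to the active clients. No client in $S\cup\mathcal Q$ takes part in unlearning.

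## 4 Decentralized Unlearning Method

### 4.1 Growing a Ghost Tree

A *soft request* is a vector $\mathbf a\in[0,1]^N$ with $\sum_ia_i=k$. It defines the training weights $p_i=(1-a_i)/(N-k)$. An actual request $S$ corresponds to the soft request $a_i^S=1-(N-k)p_i^S$.

A ghost tree is a binary tree with $D$ levels. Its root has $a_i=\delta$, which gives ordinary training. At node $v$, the network performs a run with weights $\mathbf p^v$ and obtains reports $\mathbf g_i^v$. It then draws a fresh standard Gaussian vector $\mathbf z^v$. Each client computes the score $h_i^v=\langle\mathbf z^v,\mathbf g_i^v\rangle/G$, where $G$ is the bound in Assumption 1 below. The two children are defined by

$$\operatorname{logit}a_i^{v\pm}=\operatorname{logit}a_i^v\pm\gamma h_i^v+\lambda^{v\pm},\qquad\gamma=\min\{1,\sqrt{\Lambda/D}\}.\tag{4}$$

Here $\operatorname{logit}a=\ln\frac a{1-a}$, and $\lambda^{v\pm}$ is the unique scalar that makes the entries sum to $k$. Branching requires only shared randomness and the solution of a monotone scalar equation across the network.

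### 4.2 Reconstructing Disconnected Clients

Given $S$, the active clients start at the root. From node $v$, they move to $v+$ if

$$\sum_i(p_i^v-p_i^S)h_i^v\ge0,\tag{5}$$

and to $v-$ otherwise. They select the visited node with the smallest residual. Both steps use stored quantities only.

For smooth strongly convex losses, the active clients can improve on the selected model $\mathbf x^v$. Suppose that $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex, with an $L_s$-Lipschitz $s$th derivative in operator norm. Let $\mathsf T_r$ be the stored degree-$s$ Taylor polynomial of $\varphi_r$ at $\mathbf x^v$. The ghost of $r\in\mathcal Q$ is the regularized Taylor model of Nesterov (2021),

$$\widehat f_r(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\mathsf T_r(\mathbf x)+\frac{L_s}{(s-1)!\,(s+1)}\|\mathbf x-\mathbf x^v\|^{s+1}.\tag{6}$$

### 4.3 Complete Algorithm

**Algorithm 1** Unlearning with a Ghost Tree

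*Before any request:*

1. Initialize the root with $a_i=\delta$.
2. For each of the $D$ levels in turn:
   - perform the runs of all its nodes;
   - then draw their Gaussian vectors;
   - store the outputs, weights, reports and scores, and any required Taylor coefficients;
   - form the children by (4).

*Given $S$ and $\mathcal Q$:*

3. Follow (5) from the root, and select the visited node $v$ minimizing $\|\mathbf b^v(S)\|$.
4. Return its output. Alternatively, minimize $F_S$ with each $f_r$, $r\in\mathcal Q$, replaced by (6).

A *ghost forest* consists of $D2^D$ independent, identically distributed trees, and uses fewer than $8^D$ runs. It selects the best node among all its trees.

## 5 Theoretical Analysis

We first bound the residual, then convert it into errors of the model, and finally establish optimality. All proofs appear in Appendices A–C.

**Assumption 1 (Bounded heterogeneity).** In every run, $\|\mathbf g_i-\mathbf g_j\|\le G$ for all $i,j$.

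This holds, for example, if all gradients are clipped to norm $G/2$. It also holds for model reports of $(G/2)$-Lipschitz losses with a shared regularizer.

**Counterfactual Residuals.** The original run has residual at most $2\delta G$. Our main result shows how additional runs reduce it.

**Theorem 1.** *Let $1\le k\le N/2$ and $D\ge1$, and suppose that Assumption 1 holds.*

*(a) For every fixed request $S$, the node $v$ selected in one ghost tree satisfies*

$$\mathbb E\|\mathbf b^v(S)\|\le6\,\delta G\sqrt{\Lambda/D}.$$

*The reports may depend arbitrarily on $S$ and on everything generated before them.*

*(b) A ghost forest satisfies*

$$\mathbb E\max_{|S|\le k}\ \min_v\|\mathbf b^v(S)\|\le14\,\delta G\sqrt{\Lambda/D}.$$

Part (a) allows the clients in $S$ to replace their gradients by arbitrary vectors consistent with Assumption 1, provided they otherwise follow the protocol. Part (b) allows the request to be chosen after the forest has been inspected. Neither part restricts how the outcome of training depends on its weights.

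**Counterfactual Tracking.** A small residual has the following consequences.

**Corollary 2.** *Let $\varepsilon=\|\mathbf b^v(S)\|$ be the residual of the selected node.*

*(a) Use model reports, and suppose that every run achieves $\|\nabla F_{\mathbf p}(\mathbf x)\|\le\varepsilon_0$. Then $\|\nabla F_S(\mathbf x^v)\|\le\varepsilon_0+\varepsilon$, without convexity. If $F_S$ is $\mu$-strongly convex, then also $\|\mathbf x^v-\mathbf x_S\|\le(\varepsilon_0+\varepsilon)/\mu$.*

*(b) Use history reports. Let the retained losses $f_{i,t}$ be $\mu$-strongly convex and $L$-smooth, and let $\eta\le2/(L+\mu)$. Let $\widetilde{\mathbf x}_t$ be the network average of counterfactual retraining with the same initialization and mini-batches. Suppose that, in both runs, each retained local model stays within $\Gamma$ of the network average. Then*

$$\Big(\frac1T\sum_{t=1}^T\|\bar{\mathbf x}_t-\widetilde{\mathbf x}_t\|^2\Big)^{1/2}\le\frac{\varepsilon+2L\Gamma}{\mu}.$$

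The consensus term $\Gamma$ vanishes under exact averaging. When few clients disconnect, Taylor ghosts reduce the error of the final model further.

**Proposition 3.** *Suppose that every $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex with an $L_s$-Lipschitz $s$th derivative, where $\mu>0$ and $s\ge1$. Then the minimizer $\widehat{\mathbf x}$ obtained with the ghosts (6) satisfies*

$$\|\widehat{\mathbf x}-\mathbf x_S\|\le\frac{4\rho L_s}{\mu}\|\mathbf x^v-\mathbf x_S\|^s.$$

**Optimality.** No other choice of runs improves the rate in Theorem 1.

**Proposition 4.** *Let $1\le k\le N/4$ and $1/\delta\le2M\le\delta^{-k/19}$. There are quadratic losses with $G=1$, in dimension $O(\log(NM))$, with the following property. For every random list of $M$ models, some request $S$ satisfies*

$$\mathbb E\min_{\mathbf x\text{ in the list}}\|\nabla F_S(\mathbf x)\|\ge\frac{\delta}{560}\sqrt{\frac{\ln(1/\delta)}{\ln(2M)}}.$$

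A record need not be a list of models, and the active clients may compute after the request. We therefore consider arbitrary schemes, with losses and parameters scaled so that $\mu=G=1$. Let $\mathcal F_s$ consist of the families of $C^s$ losses such that, for all $i,j$ and $\mathbf x$:

- $f_i-\frac12\|\cdot\|^2$ is convex and its $s$th derivative is $L_s$-Lipschitz;
- $\|\nabla f_i(\mathbf x)-\nabla f_j(\mathbf x)\|\le1$ and $\|\nabla f_i(\mathbf 0)\|\le1$.

The value $L_s=\infty$ removes the Lipschitz condition.

A *$B$-bit scheme* has an encoder, which sees all losses and stores $B$ bits in total. Its decoder sees these bits, the sets $S$ and $\mathcal Q$, and the complete losses of the active clients. Both have unlimited computation and shared randomness. Define

$$\mathcal E^\star=\inf_{B\text{-bit schemes}}\ \sup_{(f_i)\in\mathcal F_s}\ \max_{|S|\le k,\ |\mathcal Q|\le q}\mathbb E\|\widehat{\mathbf x}-\mathbf x_S\|.$$

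**Theorem 5.** *For every integer $s\ge1$, there is a constant $C$ such that the following holds. Suppose that $1\le k\le N/4$, $1\le q<N-k$, $1\le L_s\le\infty$, $d\ge C\ln B$, and*

$$(Nd)^C\le B\le(N/k)^{k/C}.$$

*Then, up to factors depending only on $s$,*

$$\mathcal E^\star\asymp\min\big\{\rho,\ \varepsilon_B,\ \rho L_s\varepsilon_B^{\,s}\big\},\qquad\varepsilon_B=\delta\sqrt{\frac{\ln(1/\delta)}{\ln B}}.\tag{7}$$

*The upper bound is attained by a deterministic scheme. The lower bound holds even if the decoder also sees the losses of the deleted clients.*

The three terms correspond to three strategies: dropping the disconnected clients, returning a model from a ghost forest, and retraining with ghosts anchored in that forest. One of them is always optimal up to a constant.

The lower bound covers stored trajectories, quasi-Newton buffers, coresets and coded storage, whenever they fit in $B$ bits. It applies even if only one retained client disconnects. Some upper limit on $B$ is necessary, since a sufficiently large record can tabulate the answers to all of the at most $(eN/k)^k$ requests.

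## 6 Conclusions

Under bounded heterogeneity, a family of training runs whose size does not depend on the network contains a run with small residual for every deletion of a given fraction of the clients. Ghost trees construct such a family using training as a black box. For strongly convex losses, and in the range of Theorem 5, they lead to the minimax memory–accuracy rate under disconnections. Records of size polynomial in the inverse error require structure beyond finitely many derivatives.

## Appendix

## A Supporting Theory for Ghost Trees

For a node $v$ and a request $S$, define

$$\mathbf u^v(S)=\frac1{kG}\sum_i(a_i^S-a_i^v)\,\mathbf g_i^v.$$

Both $\mathbf a^S/k$ and $\mathbf a^v/k$ are probability vectors, so Assumption 1 gives $\|\mathbf u^v(S)\|\le1$. Since $p_i^S-p_i^v=-(a_i^S-a_i^v)/(N-k)$,

$$\|\mathbf b^v(S)\|=\frac{kG}{N-k}\|\mathbf u^v(S)\|\le2\delta G\,\|\mathbf u^v(S)\|.\tag{8}$$

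If $D<\Lambda$, Theorem 1 follows immediately. We therefore assume $D\ge\Lambda$, so that $\gamma=\sqrt{\Lambda/D}\le1$.

### A.1 The Cross-Entropy Potential

Fix $S$. For a vector of logits $\boldsymbol\theta\in\mathbb R^N$, let

$$\Phi(\boldsymbol\theta)=\frac1k\sum_i\big[\ln(1+e^{\theta_i})-a_i^S\theta_i\big].$$

Every summand is nonnegative because $a_i^S\in[0,1]$. At the root, the inequality $-(1-\delta)\ln(1-\delta)\le\delta$ gives

$$\Phi=\ln\frac1\delta-\frac{1-\delta}\delta\ln(1-\delta)\le\Lambda.\tag{9}$$

**Lemma 1 (One tilt).** *Suppose that $\boldsymbol\theta$ and $\boldsymbol\theta'=\boldsymbol\theta+\mathbf y+\lambda\mathbf 1$ are the logits of soft requests $\mathbf a$ and $\mathbf a'$. Then*

$$\Phi(\boldsymbol\theta')-\Phi(\boldsymbol\theta)\le\frac1k\sum_i(a_i-a_i^S)y_i+\frac2k\sum_ia_i(\cosh y_i-1).$$

*Proof.* The function $t\mapsto\Phi(\boldsymbol\theta+\mathbf y+t\mathbf 1)$ is convex. Its derivative at $\lambda$ is $\frac1k\sum_i(a_i'-a_i^S)=0$. Hence $\Phi(\boldsymbol\theta')\le\Phi(\boldsymbol\theta+\mathbf y)$. Using $\ln(1+x)\le x$,

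$$\begin{aligned}
\Phi(\boldsymbol\theta+\mathbf y)-\Phi(\boldsymbol\theta)&=\frac1k\sum_i\big[\ln\big(1+a_i(e^{y_i}-1)\big)-a_i^Sy_i\big]\\
&\le\frac1k\sum_i\big[(a_i-a_i^S)y_i+a_i(e^{y_i}-1-y_i)\big].
\end{aligned}$$

Finally, $e^y-1-y\le2(\cosh y-1)$ because $e^{-y}-1+y\ge0$. □

### A.2 Proof of Theorem 1(a)

Adding a constant to all scores of a node changes neither its children nor the test (5). For the analysis, we may thus take

$$h_i^v=\langle\mathbf z^v,\mathbf g_i^v-\mathbf g_1^v\rangle/G.$$

Let $v_0,\dots,v_D$ be the path determined by (5). The weights of $v_D$ are defined by (4), although no run is performed there. Write $\mathbf u_t=\mathbf u^{v_t}(S)$ and $\mathbf z_t=\mathbf z^{v_t}$.

The test (5) chooses the sign $\sigma_t$ of $\langle\mathbf z_t,\mathbf u_t\rangle$. Apply Lemma 1 with $\mathbf y=\sigma_t\gamma\mathbf h^{v_t}$. The linear term is $-\gamma|\langle\mathbf z_t,\mathbf u_t\rangle|$. The second term is

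$$Q_t=\frac2k\sum_ia_i^{v_t}\big(\cosh(\gamma h_i^{v_t})-1\big),$$

which does not involve $\sigma_t$. Summing along the path and using (9) and $\Phi\ge0$, we obtain

$$\gamma\sum_{t<D}|\langle\mathbf z_t,\mathbf u_t\rangle|\le\Lambda+\sum_{t<D}Q_t.\tag{10}$$

Condition on everything generated before the Gaussian vectors of level $t$. This fixes $v_t$, its weights and its reports, while $\mathbf z_t$ remains standard Gaussian. The conditional mean of $|\langle\mathbf z_t,\mathbf u_t\rangle|$ is therefore $\sqrt{2/\pi}\,\|\mathbf u_t\|$.

Each $h_i^{v_t}$ is conditionally a centered Gaussian with variance at most one. Since $\sum_ia_i^{v_t}=k$ and $\gamma\le1$, the conditional mean of $Q_t$ is at most $2(e^{\gamma^2/2}-1)\le1.3\gamma^2$. Taking expectations in (10) gives

$$\mathbb E\min_{t<D}\|\mathbf u_t\|\le\frac1D\sum_{t<D}\mathbb E\|\mathbf u_t\|\le\sqrt{\frac\pi2}\Big(\frac\Lambda{\gamma D}+1.3\gamma\Big)\le3\sqrt{\frac\Lambda D}.\tag{11}$$

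Together with (8), this proves part (a). □

### A.3 Proof of Theorem 1(b)

We use the vector-contraction inequality of Maurer (2016). Let $\psi_j$ be real functions and $\boldsymbol\phi_j$ be Euclidean-valued functions on a finite set, with $|\psi_j(S)-\psi_j(S')|\le\|\boldsymbol\phi_j(S)-\boldsymbol\phi_j(S')\|$ for all $S,S'$. Then

$$\mathbb E\max_S\sum_j\zeta_j\psi_j(S)\le\sqrt2\;\mathbb E\max_S\sum_j\langle\boldsymbol\zeta_j',\boldsymbol\phi_j(S)\rangle,\tag{12}$$

where the $\zeta_j$ and all coordinates of the $\boldsymbol\zeta_j'$ are independent uniform signs.

Let $J=D2^D$. For tree $j\le J$, let $\psi_j(S)$ be the minimum of $\|\mathbf u^v(S)\|$ over its nodes. Let $\mathbf G_{j,i}$ concatenate the vectors $(\mathbf g_i^v-\mathbf g_1^v)/G$ over these nodes, so that $\|\mathbf G_{j,i}\|^2\le2^D$. Set

$$\boldsymbol\phi_j(S)=\frac1k\sum_ia_i^S\,\mathbf G_{j,i}.$$

The block of $\boldsymbol\phi_j(S)-\boldsymbol\phi_j(S')$ at node $v$ equals $\mathbf u^v(S)-\mathbf u^v(S')$. Hence the hypothesis of (12) holds.

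Condition on the forest, and put $Y_i=\sum_j\langle\boldsymbol\zeta_j',\mathbf G_{j,i}\rangle$. Then $\mathbb Ee^{tY_i}\le\exp(t^2J2^D/2)$. For every $S$ and $t>0$, convexity and $a_i^S\le1$ give

$$\exp\Big(\frac tk\sum_ia_i^SY_i\Big)\le\frac1k\sum_ie^{tY_i}.$$

By Jensen's inequality,

$$\mathbb E\max_S\frac1k\sum_ia_i^SY_i\le\inf_{t>0}\Big(\frac{\ln(1/\delta)}t+\frac{tJ2^D}2\Big)\le\sqrt{2J2^D\Lambda}.$$

The trees are independent and identically distributed, so symmetrization applies. Together with (11) and (12), it yields

$$\begin{aligned}
\mathbb E\max_S\frac1J\sum_j\psi_j(S)&\le\max_S\mathbb E\psi_1(S)+\frac2J\,\mathbb E\max_S\sum_j\zeta_j\psi_j(S)\\
&\le3\sqrt{\frac\Lambda D}+4\sqrt{\frac{2^D\Lambda}J}=7\sqrt{\frac\Lambda D}.
\end{aligned}$$

The minimum over trees is at most their average, and (8) completes the proof. □

## B From Residuals to Models

### B.1 Proof of Corollary 2

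Part (a) follows from $\nabla F_S(\mathbf x^v)=\nabla F_{\mathbf p^v}(\mathbf x^v)+\mathbf b^v(S)$. For the distance bound, use $\|\mathbf x-\mathbf x_S\|\le\|\nabla F_S(\mathbf x)\|/\mu$.

For part (b), let $F_{S,t}$ be the average retained loss at step $t$. The map $\mathbf x\mapsto\mathbf x-\eta\nabla F_{S,t}(\mathbf x)$ contracts by the factor $c=1-\eta\mu$. In either run, the average retained gradient differs by at most $L\Gamma$ from $\nabla F_{S,t}$ at the network average. By (3), the distance $e_t=\|\bar{\mathbf x}_t-\widetilde{\mathbf x}_t\|$ satisfies

$$e_0=0,\qquad e_{t+1}\le ce_t+\eta\big(\|\mathbf b_t\|+2L\Gamma\big).$$

The kernel $(\eta c^j)_{j\ge0}$ sums to $1/\mu$. Young's convolution inequality and (3) give the claim. □

### B.2 Proof of Proposition 3

**Lemma 2 (Ghost substitution).** *Let all losses be $\mu$-strongly convex. Replace each $f_r$, $r\in\mathcal Q$, by a differentiable $\mu$-strongly convex function $\widehat f_r$. The minimizer $\widehat{\mathbf x}$ of the resulting retained objective satisfies*

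$$\|\widehat{\mathbf x}-\mathbf x_S\|\le\frac{2\rho}\mu\max_{r\in\mathcal Q}\|\nabla\widehat f_r(\mathbf x_S)-\nabla f_r(\mathbf x_S)\|.$$

*Proof.* The new objective is $\mu$-strongly convex. Its gradient at $\mathbf x_S$ is $|\mathcal R|^{-1}\sum_{r\in\mathcal Q}(\nabla\widehat f_r-\nabla f_r)(\mathbf x_S)$. It remains to note that $|\mathcal Q|/|\mathcal R|\le2\rho$. □

We verify that (6) is $\mu$-strongly convex, following Nesterov (2021). This is immediate for $s=1$. For $s\ge2$, put $\Delta=\|\mathbf x-\mathbf x^v\|$. Taylor's theorem gives

$$\nabla^2\mathsf T_r(\mathbf x)\succeq\nabla^2\varphi_r(\mathbf x)-\frac{L_s\Delta^{s-1}}{(s-1)!}\mathbf I.$$

The Hessian of the last term in (6) is at least $L_s\Delta^{s-1}\mathbf I/(s-1)!$, which proves strong convexity.

For every $s\ge1$, Taylor's theorem also gives

$$\|\nabla\widehat f_r(\mathbf x)-\nabla f_r(\mathbf x)\|\le\Big(\frac1{s!}+\frac1{(s-1)!}\Big)L_s\Delta^s\le2L_s\Delta^s.$$

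Applying Lemma 2 proves the proposition. □

## C Optimality

### C.1 A Packing of Requests

**Lemma 3 (Packing).** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le N/4$, let $P$ be an integer with $1/\delta\le P\le\delta^{-k/19}$, and let $d\ge C_0\ln(NP)$. Then there exist vectors $\mathbf c_i\in\mathbb R^d$, requests $S_1,\dots,S_P$ of a common size $N-n$, and a radius*

$$R\ge\frac\delta{70}\sqrt{\frac{\ln(1/\delta)}{\ln P}}$$

*such that:*

1. *$\|\mathbf c_i\|\le1/4$ and $\sum_i\mathbf c_i=\mathbf 0$;*
2. *at least $N/2$ clients have $\mathbf c_i=\mathbf 0$ and belong to none of the requests;*
3. *the points $\mathbf y_j=\frac1n\sum_{i\in S_j}\mathbf c_i$ have norm at most $R$ and pairwise distances at least $R/2$.*

*Proof.* Put $A=\lfloor N/(2k)\rfloor\ge2$ and $m=\lceil6\ln P/\ln A\rceil$. Since $1/\delta<2(A+1)\le A^3$,

$$m\le\frac{19\ln P}{\ln(1/\delta)}\le k.$$

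A uniform word in $\{1,\dots,A\}^m$ agrees with a fixed word in at least $3m/4$ positions with probability at most $\exp(-m\,\mathrm{kl}(\frac34\|\frac1A))$, by the Chernoff bound. Here $\mathrm{kl}$ is the binary relative entropy.

We have $\mathrm{kl}(\frac34\|\frac1A)\ge\frac16\ln A$. Indeed, the left side exceeds $0.13$ for $A=2$, and it exceeds $\frac34\ln A-0.57$ for $A\ge3$. Greedy selection therefore gives at least $A^{m/6}\ge P$ words with pairwise Hamming distance at least $m/4$. Keep $P$ of them.

Form $mA$ disjoint blocks of $\ell=\lfloor k/m\rfloor$ clients, indexed by pairs $(t,\omega)$ with $t\le m$ and $\omega\le A$. These blocks use at most $Ak\le N/2$ clients. Take orthonormal vectors $\mathbf e_{t,\omega}$, and give each client in block $(t,\omega)$ the vector

$$\mathbf c_i=\frac18\Big(\mathbf e_{t,\omega}-\frac1A\sum_{\omega'}\mathbf e_{t,\omega'}\Big).$$

All other clients receive $\mathbf 0$. The request associated with a word $(\omega_1,\dots,\omega_m)$ deletes the blocks $(t,\omega_t)$, so it has size $m\ell\le k$. With $R_0=\ell\sqrt m/(8n)$, the resulting points have norm at most $R_0$ and pairwise distances at least $R_0/\sqrt2$.

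The lemma of Johnson & Lindenstrauss (1984) maps any $K$ Euclidean points linearly into dimension $O(\log K)$, preserving distances within factors $1\pm0.1$. Apply it to $\mathbf 0$, the $\mathbf c_i$ and the $\mathbf y_j$. Properties 1–3 then hold with $R=1.1R_0$. Finally, $\ell\ge k/(2m)$ gives $R\ge\delta/(16\sqrt m)$, and $16\sqrt{19}<70$. □

*Proof of Proposition 4.* Take $P=2M$ and $f_i(\mathbf x)=\frac12\|\mathbf x\|^2+\langle\mathbf c_i,\mathbf x\rangle$. Then $\nabla F_{S_j}(\mathbf x)=\mathbf x-\mathbf y_j$. A model lies at distance less than $R/4$ from at most one $\mathbf y_j$. Thus every list of $M$ models has error at least $R/4$ on at least half of the requests. Averaging over the list gives a request with expected error at least $R/8$. □

### C.2 Lower Bound in Theorem 5

Apply Lemma 3 with $P=6B$. Its hypotheses hold when $C$ is large, and $R$ is at least an absolute constant times $\varepsilon_B$.

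**Hiding bits in a convex function.** Fix a smooth function $\chi$ that equals one on $(-\infty,1/64]$ and zero on $[1/25,\infty)$. Put

$$\phi(\mathbf z)=z_1\,\chi(\|\mathbf z\|^2),\qquad\psi(\mathbf z)=\sqrt{1+\|\mathbf z\|^2}.$$

For $\boldsymbol\xi\in\{0,1\}^P$, define

$$H_{\boldsymbol\xi}(\mathbf z)=\psi(\mathbf z)+c_0\sum_{j=1}^P\xi_j\,\phi(\mathbf z-\mathbf y_j/R).$$

The bumps have disjoint supports inside the ball of radius two. On this ball, $\nabla^2\psi\succeq5^{-3/2}\mathbf I$.

The derivatives of $\phi$ and $\psi$ of each fixed positive order are bounded independently of $d$. To see this, restrict to a line, which together with the first coordinate axis spans a subspace of dimension at most three, and then use polarization.

Consequently, a small absolute constant $c_0>0$ makes every $H_{\boldsymbol\xi}$ convex. Moreover, its derivatives of orders $1,\dots,s+1$ have norm at most some $K\ge1$ depending only on $s$.

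**The instance.** Choose a set $\mathcal Q$ of $q'=\min\{q,\lceil N/2\rceil\}\ge q/2$ clients from property 2 of Lemma 3. Set

$$\alpha=\frac1{16K}\min\{1,\ L_sR^s,\ R/\rho\},$$

and define

$$f_i(\mathbf x)=\frac12\|\mathbf x\|^2+\begin{cases}\alpha R\,H_{\boldsymbol\xi}(\mathbf x/R),&i\in\mathcal Q,\\ \langle\mathbf c_i,\mathbf x\rangle,&i\notin\mathcal Q.\end{cases}$$

Each added term is convex and has gradient norm at most $1/4$. Its derivative of order $s+1$ has norm at most $\alpha KR^{-s}\le L_s$. Hence the instance belongs to $\mathcal F_s$. Only the disconnected clients depend on $\boldsymbol\xi$.

**Each request reveals one bit.** Put $\tau=q'\alpha/n$, so that $\rho\alpha/2\le\tau\le2\rho\alpha$ and $\tau K\le R/8$. The minimizer for request $S_j$ solves

$$\mathbf x-\mathbf y_j+\tau\nabla H_{\boldsymbol\xi}(\mathbf x/R)=\mathbf 0.$$

It therefore lies within $R/8$ of $\mathbf y_j$. In that ball, the equation becomes

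$$\mathbf x+\tau\nabla\psi(\mathbf x/R)=\mathbf y_j-\tau c_0\xi_j\,\mathbf e_1.$$

The left side is strongly monotone in $\mathbf x$, so the solution is determined by $j$ and $\xi_j$. It is also $2$-Lipschitz, because $\nabla^2\psi\preceq\mathbf I$ and $\tau\le R$. The solutions for $\xi_j=0$ and $\xi_j=1$ are thus at distance at least $\Delta=\tau c_0/2$.

**Counting.** Suppose that a scheme always has expected error at most $\Delta/8$. By Markov's inequality, choosing the nearer of the two solutions recovers $\xi_j$ with probability at least $3/4$.

Let $\boldsymbol\xi$ be uniform, and let $h_2$ denote binary entropy. Apart from the record, all inputs of the decoder are independent of $\boldsymbol\xi$, including the losses of the deleted clients. Independence of the bits and Fano's inequality give

$$B\ge I(\boldsymbol\xi;\text{record}\mid\text{shared randomness})\ge P\big(1-h_2(1/4)\big)>P/6=B.$$

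This is a contradiction. Hence

$$\mathcal E^\star\ge\frac\Delta8\ge\frac{c_0}{512K}\min\{\rho,\ \rho L_sR^s,\ R\},$$

which proves the lower bound in (7). □

### C.3 Upper Bound in Theorem 5

Implicit constants in this subsection depend only on $s$. The range of $B$ implies $1/N\le\varepsilon_B\le1$. We give one scheme for each term of (7), and use the scheme belonging to the smallest term.

**Dropping the disconnected clients.** Minimize the average loss of the active clients. At this point their average gradient is zero, so every client gradient has norm at most one. Thus $\|\nabla F_S\|\le|\mathcal Q|/|\mathcal R|\le2\rho$, and the error is at most $2\rho$.

**Returning a stored model.** Let each run return the exact minimizer of $F_{\mathbf p}$, with model reports. Take $D=\lfloor\frac12\log_8B\rfloor$. By Theorem 1(b), some realization of the forest has at most $\sqrt B$ nodes and satisfies

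$$\max_S\min_v\|\nabla F_S(\mathbf x^v)\|=O(\varepsilon_B).\tag{13}$$

The encoder fixes such a realization. Strong convexity and $\|\nabla F_{\mathbf p}(\mathbf 0)\|\le1$ give $\|\mathbf x^v\|\le1$. Each report also has norm at most one, since the reports have weighted mean zero and diameter at most one.

Store all models and reports on a grid of mesh $1/(Nd)$. This takes $O(Nd\log(Nd))\le\sqrt B$ bits per node, and moves each vector by at most $1/N\le\varepsilon_B$. The decoder returns the rounded model whose rounded retained gradient is smallest. By (13) and strong convexity, its error is $O(\varepsilon_B)$.

**Retraining with ghosts.** This scheme is needed only if $L_s\varepsilon_B^s\le1$, in which case $L_s\le N^s$. Store the rounded models above as anchors. Every $\mathbf x_S$ lies within $O(\varepsilon_B)$ of an anchor.

Let $u_i=f_i-f_1$. We first bound its derivatives. For a unit vector $\mathbf e$, the function $t\mapsto\langle\nabla u_i(\mathbf x+t\mathbf e),\mathbf e\rangle$ is bounded by one and has a $2L_s$-Lipschitz derivative of order $s-1$. Its Taylor polynomial of degree $s-1$ is therefore bounded by $1+2L_s$ on $[-1,1]$, so its coefficients are $O(L_s)$. By polarization, all partial derivatives of $u_i$ of orders $1,\dots,s$ are $O(N^s)$.

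At every anchor, store these derivatives for every $i$, on a grid of mesh $(Nd)^{-s}$. Including the anchor itself, this takes $O(Nd^s\log(Nd))\le\sqrt B$ bits per anchor.

The decoder chooses any family $(\widehat f_i)\in\mathcal F_s$ that agrees with the active clients and has the same rounded derivatives at the stored anchors. The true family is one such choice. It returns the retained minimizer of the chosen family.

Fix an active client $j$, and write $\widehat u_i=\widehat f_i-\widehat f_1$. For $r\in\mathcal Q$,

$$\widehat f_r-f_r=(\widehat u_r-u_r)-(\widehat u_j-u_j).$$

At every anchor, the derivatives of this difference of orders $1,\dots,s$ therefore have norm at most $2d^{s/2}(Nd)^{-s}\le2\varepsilon_B^s$. Its $s$th derivative is $2L_s$-Lipschitz. Taylor expansion at an anchor within $O(\varepsilon_B)$ of $\mathbf x_S$, together with $L_s\ge1$, gives

$$\|\nabla\widehat f_r(\mathbf x_S)-\nabla f_r(\mathbf x_S)\|=O(L_s\varepsilon_B^s).$$

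Lemma 2 bounds the error by $O(\rho L_s\varepsilon_B^s)$, which completes the proof of Theorem 5. □

## D Limitations and Scope

**Precomputation.** The number of runs is exponential in the inverse square of the relative accuracy. Proposition 4 shows that this is unavoidable in the worst case. For a single deletion, $N$ leave-one-out runs are preferable. We report no experiments and make no claim of practical efficiency. The finite-precision schemes of Appendix C.3 are information-theoretic, whereas Algorithm 1 is explicit.

**Nonconvex Losses.** Without convexity, we bound the residual of the averaged dynamics and the gradient of the retained objective. We do not bound the distance to a particular retrained network, because unstable dynamics can amplify a small residual.

**Forgetting.** The selected run can give positive weight to deleted clients, and the records contain information about them. As in Anonymous (2026), the guarantee is one of approximation. It does not imply certified unlearning.

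**Availability and Structure.** We assume that the records remain accessible, and we do not count the cost of replicating or routing them. The hard losses of Appendix C.2 need more than $B$ bits to describe, as they must in any lower bound of this kind. Structured losses, such as quadratics, can admit much smaller ghosts.
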